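# What High-Frequency Data Identify about Volatility Spillovers: Sharp Sampling Thresholds under Unrestricted Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how finely prices must be sampled to learn the spillover matrix of a network realized GARCH–Itô model when volatility may depend on returns in an arbitrary way. The sample has $N$ assets with continuous prices, $T$ days, and $m$ observations per day. Without microstructure noise, the minimax rate for an edge is $T^{-1/2}+m^{-1}$. The second term is a failure of identification: a market with no spillovers and a market with spillovers of order $1/m$ can generate exactly the same law of returns. Net connectedness can be learned if and only if $N^2=o(T)$ and $N=o(m)$. Under noise, root-$T$ estimation of an edge is possible if and only if $T=O(m^{4/3})$. An explicit instrumental-variable estimator attains all these thresholds. It also gives uniformly valid confidence intervals for edges and net transmission as $N$ grows, without sparsity, rank conditions, or support selection.

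## 1. Introduction

This paper asks how much intraday data is needed to learn who transmits volatility to whom. We work in the network realized GARCH–Itô model of Song (2026), in which an unknown matrix $M$ carries lagged log integrated volatilities into current conditional integrated volatilities. Each day's volatility is measured with an error of order $m^{-1/2}$, or $m^{-1/4}$ under noise. Volatility that reacts to returns can also react to this error, which then need not average out over days. We use the word *leverage* for any dependence of volatility on returns.

Connectedness studies following Diebold and Yilmaz (2014) take the volatility measure itself as the variable of interest. High-dimensional inference is available in that setting (Hecq et al., 2023; Krampe et al., 2023), and Yuan et al. (2022) model realized measures on a known network. These results concern the dynamics of the measurements rather than those of latent volatility.

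Work on latent volatility controls the measurement error in three ways. Affine models provide moment conditions at a fixed frequency (Bollerslev and Zhou, 2002). In nonlinear problems, one can make the error negligible by assuming $T=o(m)$ without noise (Todorov, 2009) or $T^2=o(m)$ with noise (Song et al., 2021). Alternatively, one can assume that it is centered given volatility (Bolko et al., 2023).

Song (2026), the closest work, takes the third route. Its Assumption 6 centers the leading error conditionally on the entire volatility path, which restricts leverage. For a known network template, it obtains root-$T$ inference when $T=o(m^2)$ without noise and $T=o(m)$ with noise. For an unknown network, it needs a proxy with the noise-free rate, $N^2\log^2T=o(T)$, and $N^2=o(m)$, and its inference relies on exact support selection. It leaves open three problems: recovery under noise, relaxation of $N^2=o(m)$, and unconditional inference with growing $N$.

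We solve these three problems for continuous prices, allow arbitrary leverage, and prove lower bounds. Root-$T$ estimation is possible exactly when $T=O(m^2)$ without noise and exactly when $T=O(m^{4/3})$ with noise. For net connectedness without noise, $N^2=o(m)$ can be weakened to $N=o(m)$ and no further. The condition $N^2=o(T)$ cannot be weakened, even for a rank-one plus sparse network. At no finite $m$ is the network point identified over the model class.

The upper bounds use a special feature of the model: one recursion governs both the log of the conditional mean of integrated volatility and the conditional mean of its log. The first restriction lets us correct a log forecast with a proxy measured in levels, whose near-unbiasedness survives leverage. The second makes the corrected forecasts obey a linear autoregression. With the second restriction alone, we show that the identification gap is at least of order $m^{-1/2}$.

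Several ingredients have precedents. Lagged instruments for mismeasured volatility appear in Hansen and Lunde (2014), and Patton (2011) exploits conditionally unbiased proxies. Our correction uses the ideas of orthogonal moments (Chernozhukov et al., 2018) and of second-order corrections with product remainders (Robins et al., 2008; Newey and Robins, 2018). The proxies combine subgrids (Zhang et al., 2005) with pre-averaging (Jacod et al., 2009). The lower bound is a nonlinear relative of the observational equivalence among unobserved-components models with correlated errors (Morley et al., 2003). Its noisy version uses the trigonometric diagonalization familiar from Gloter and Jacod (2001).

Section 2 states the model. Section 3 constructs the estimator and gives its limit theory. Section 4 gives the lower bounds and thresholds, and Section 5 concludes. All proofs appear in the appendices.

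**Notation.** We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|B\|_{\rm rc}$ for the largest absolute row or column sum of $B$. The map $P_{\rm off}$ sets the diagonal to zero, $e_i$ is a coordinate vector, and $\mathbf 1_{\mathcal R}$ is the indicator vector of a set $\mathcal R$. Functions, products, and ratios of vectors act coordinatewise. Sample means and covariances over $t\in I$ are $\operatorname{av}_I$ and $\operatorname{cov}_I$. We fix a sufficiently large constant $L$ and put $\bar\varrho=1-1/L$. Constants $c,C>0$ never depend on $(N,T,m)$.

## 2. Model Setup

Efficient log prices satisfy
$$dX_{i,s}=\mu_{i,s}\,ds+\sigma_{i,s}\,dB_{i,s},\qquad i=1,\dots,N.$$
Each $B_i$ is a Brownian motion for a filtration $(\mathcal F_s)_{s\in\mathbb R}$, and $\mu_i$ and $\sigma_i>0$ are progressively measurable. Dependence among these processes is unrestricted. For integer $t$, put
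$$IV_{i,t}=\int_{t-1}^t\sigma_{i,s}^2\,ds,\quad z_t=\log IV_t,\quad h_t=E(IV_t\mid\mathcal F_{t-1}),\quad q_t=E(z_t\mid\mathcal F_{t-1}).$$
With $y_t=\log h_t$, the model consists of the two restrictions of Song (2026, Section 2):
$$y_t=\omega+\gamma y_{t-1}+(\beta I_N+M)z_{t-1},\qquad q_t=y_t+c_0. \tag{1}$$
Here $M$ has zero diagonal and the Jensen gap $c_0$ is a constant vector. We impose no particular intraday law.

Let $K=\beta I_N+M$, $A=\gamma I_N+K$, $u_t=z_t-q_t$, and $\mu_z=Ez_t$. Under stationarity,
$$q_{t+1}-\mu_z=\gamma(q_t-\mu_z)+K(z_t-\mu_z)=A(q_t-\mu_z)+Ku_t. \tag{2}$$
The response matrix is $\Phi=\Psi M$, where $\Psi=(I_N-A)^{-1}$. The net response and net connectedness of asset $j$ are
$$\mathrm{NR}_j=\sum_{i\ne j}\big(|\Phi_{ij}|-|\Phi_{ji}|\big),\qquad C_j^{\rm net}=\frac{\mathrm{NR}_j}{D},\qquad D=\sum_{k\ne l}|\Phi_{kl}|. \tag{3}$$
Asset $j$ is a net transmitter when $\mathrm{NR}_j>0$. Since $M=P_{\rm off}(A)$, all these quantities are functions of $A$.

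With $X_0=0$, we observe $Y_{i,t,l}=X_{i,t-1+l/m}+\varepsilon_{i,t,l}$ for $1\le l\le m$ and $1\le t\le T$. *Without noise*, $\varepsilon=0$. *Under noise*, the $\varepsilon_{i,t,l}$ are independent of each other and of $\mathcal F_\infty$, are identically distributed for each asset, and satisfy $Ee^{x\varepsilon}\le e^{Lx^2}$ for all real $x$. Set
$$(\varsigma_m,\vartheta)=\begin{cases}(m^{-1/2},\,1)&\text{without noise},\\ (m^{-1/4},\,2/3)&\text{under noise},\end{cases}\qquad \rho=T^{-1/2}+m^{-\vartheta}.$$

## 3. Estimation and Asymptotic Properties

### 3.1 High-frequency proxies

We use three proxies $R^0,R^1,R^2$ for each asset and day. Without noise, all three equal realized variance.

Under noise they use disjoint subgrids. For $a=0,1,2$, let $P_l=Y_{i,t,3l+a+1}$ for $0\le l\le m'=\lfloor m/3\rfloor-1$, and define
$$R^a_{i,t}=\frac{3}{2k_a(k_a^2-1)}\sum_{l=0}^{m'-2k_a+1}\bigg[\Big\{\sum_{j=0}^{k_a-1}(P_{l+k_a+j}-P_{l+j})\Big\}^2-k_a(P_{l+1}-P_l)^2\bigg]. \tag{4}$$
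We take $k_0=\lfloor m^{1/2}\rfloor$. The common value $k_1=k_2$ is the integer part of the median of $m^{1/3}$, $m^{2/3}T^{-1/4}$, and $m^{1/2}$. A shorter window admits more microstructure noise, which averages out over days. In exchange it reduces discretization error, which need not.

In both cases the log proxies are
$$\widehat z^{\,0}_t=\log(R^0_t\vee m^{-1}),\qquad \widehat z^{\,a}_t=\widehat z^{\,0}_t+R^a_te^{-\widehat z^{\,0}_t}-1,\quad a=1,2.$$

### 3.2 Corrected forecasts and network estimation

The instrument is $w_t=\widehat z^{\,0}_{t-1}$. For a series $\eta_t$ and a block of days $I$, let
$$\mathsf A_I(\eta)=\operatorname{cov}_I(\eta_{t+1},w_t)\operatorname{cov}_I(\eta_t,w_t)^{-1}.$$
Undefined inverses and ratios are set to zero. Take successive blocks $I_1,\dots,I_4$ in $\{2,\dots,T-1\}$, each of length at least $T/L$, separated by at least $\sqrt T$ days.

1. Set $\widetilde A=\mathsf A_{I_1}(\widehat z^{\,1})$ and $\widetilde\mu=\operatorname{av}_{I_1}\widehat z^{\,1}_t$.

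2. Put $v^a_t=\widehat z^{\,a}_t-\widetilde\mu-\widetilde A(\widehat z^{\,a}_{t-1}-\widetilde\mu)$ and $\widetilde c_j=N^{-1}\operatorname{av}_{I_2}(v_t^{1\top}v^2_{t-j})$ for $j=0,1$. Let $\widetilde\gamma$ minimize $|\widetilde c_1+\widetilde c_0\,g/(1+g^2)|$ over $|g|\le\bar\varrho$.

3. With $\widetilde K=\widetilde A-\widetilde\gamma I_N$, form
$$\widetilde q^{\,a}_t=\widetilde\mu+\widetilde K\sum_{0\le j<\sqrt T/2}\widetilde\gamma^{\,j}(\widehat z^{\,a}_{t-1-j}-\widetilde\mu),\qquad a=0,1,2.$$
Truncate the coordinates of $\widetilde q^{\,0}_t$ at $\pm\log(m\wedge T)$. Then set $d^a_t=\widetilde q^{\,a}_t-\widetilde q^{\,0}_t$ and $\widetilde\kappa=1\vee\operatorname{av}_{I_3}\{R^1_te^{-\widetilde q^{\,0}_t}(1-d^1_t)\}$.

4. Put $p_t=R^1_te^{-\widetilde q^{\,0}_t}/\widetilde\kappa-1$ and
$$\widehat\eta_t=\widetilde q^{\,0}_t+p_t-\tfrac12\big\{p_t(d^1_t+d^2_t)-d^1_td^2_t\big\}. \tag{5}$$
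The estimator is $\widehat A=\mathsf A_{I_4}(\widehat\eta)$. Estimates of $M$, $\Phi$, and the quantities in (3) follow by substitution.

To interpret (5), let $x_t=q_t-\widetilde q^{\,0}_t$ be the forecast error. Since $\widetilde\kappa$ estimates $e^{-c_0}$, the conditional mean of $\widetilde q^{\,0}_t+p_t$ is close to $q_t+e^{x_t}-1-x_t$. The error enters only through its square, however it is correlated with volatility. Under noise this square is still too large, and the expression in braces estimates it.

### 3.3 Asymptotic properties

**Assumption 1.** For all $i$, all $s\le s'$, and all real $p$,
$$E\sigma_{i,s}^p\le e^{L(1+p^2)},\qquad|\mu_{i,s}|\le L,\qquad E\{(\mu_{i,s'}-\mu_{i,s})^2\mid\mathcal F_s\}\le L(s'-s).$$

**Assumption 2.** The daily records $(q_t,z_t,(X_{t-1+s}-X_{t-1})_{0\le s\le1})$ are strictly stationary, with strong mixing coefficients $\alpha(k)\le L\bar\varrho^k$.

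**Assumption 3.** Let $\Gamma=\operatorname{Var}(q_t)$ and $\|v\|_\Gamma^2=v^\top\Gamma v$.

(i) $|\gamma|\le\bar\varrho$, and $\|A^k\|_{\rm rc}\le L\bar\varrho^k$ for all $k\ge0$.

(ii) $\Gamma\succeq I_N/L$, and $E\exp\{v^\top(z_t-\mu_z)\}\le\exp(L\|v\|_\Gamma^2)$ for all $v$.

Volatility may be rough or discontinuous. Assumption 3 allows pervasive factors, so $\Gamma$ may have eigenvalues of order $N$. For a given model with fixed $N$ satisfying Assumption 1, it holds for large $L$ whenever $|\gamma|<1$, $A$ has spectral radius below one, and $\Gamma\succ0$.

Let $\mathcal P$ be the class of models satisfying (1) and Assumptions 1–3. Let $\mathcal P^+$ be the subclass with $D\ge N/L$. On $\mathcal P^+$ we have $|C^{\rm net}_j|\le C/N$, so the informative target is $NC^{\rm net}_j$. Limits are taken along sequences with
$$N^2/T+N\varsigma_m^2\to0. \tag{6}$$

**Theorem 1.** *Under (6), uniformly over $\mathcal P$ and over the choice of $(i,j)$,*
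$$\widehat M_{ij}-M_{ij}=O_p(\rho),\qquad\widehat\Phi_{ij}-\Phi_{ij}=O_p(\rho),\qquad\|\widehat M-M\|_F^2=O_p\Big(\frac{N^2}T+\frac N{m^{2\vartheta}}\Big).$$
*Uniformly over $\mathcal P^+$, $\widehat C^{\rm net}_j-C_j^{\rm net}=O_p(\rho)$.*

For comparison, when a low-rank component is present, the squared Frobenius bound in Theorem 3 of Song (2026) is at least of order $N^2\log^2T/T+N^2/m$.

For inference, let $\chi_t=IV_t/h_t-1$ and $J=\operatorname{Cov}(q_t,w_t)$. Define the matrices
$$\psi_t=(Ku_t+\chi_{t+1}-A\chi_t)(w_t-Ew_t)^\top J^{-1},\qquad\varphi_t=\Psi\{P_{\rm off}(\psi_t)+\psi_t\Phi\}.$$
Set $V_{ij}=E\psi_{ij,t}^2+2E\psi_{ij,t}\psi_{ij,t+1}$, and define $V^\Phi_{ij}$ in the same way from $\varphi_t$.

To estimate these variances on $I_4$, replace the three factors of $\psi_t$ by the demeaned residual $\widehat\eta_{t+1}-\widehat A\widehat\eta_t$, the demeaned instrument, and $\operatorname{cov}_{I_4}(\widehat\eta_t,w_t)^{-1}$. Substitute $\widehat\Psi$ and $\widehat\Phi$, use sample moments, and take positive parts.

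**Theorem 2.** *Suppose (6) holds and $T=o(m^{2\vartheta})$. Let $n=|I_4|$.*

*(i) For $i\ne j$, uniformly over models in $\mathcal P$ with $V_{ij}\ge1/L$,*
$$\sqrt n\,(\widehat M_{ij}-M_{ij})/\widehat V_{ij}^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

*(ii) Let $S_j=\sum_{i\ne j}\{(V_{ij}^\Phi)^{1/2}+(V_{ji}^\Phi)^{1/2}\}$, with sample version $\widehat S_j$. For $\alpha\in(0,1)$, put $c_\alpha=2\phi(z_\alpha)/\alpha$, where $\phi$ is the standard normal density and $z_\alpha$ its $1-\alpha/2$ quantile. Uniformly over models in $\mathcal P$ with $S_j\ge N/L$,*
$$\mathbb P\big(|\widehat{\mathrm{NR}}_j-\mathrm{NR}_j|\le c_\alpha\widehat S_j/\sqrt n\big)\ge1-\alpha-o(1).$$

Part (ii) gives a test of whether an asset is a net transmitter, with $c_{0.05}\approx2.34$. It remains valid when responses lie at or near zero, where (3) is not differentiable. The interval may be conservative, but its length is $O_p(N/\sqrt T)$, the order of the minimax estimation error.

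## 4. Network Identification and Sampling Thresholds

### 4.1 Observationally equivalent networks

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge4$, let $\mathcal R\subseteq\{2,\dots,N\}$ be nonempty, and let $0<a\le\min(c/m,1/|\mathcal R|)$.*

*(i) There are two models in $\mathcal P$, with the same $(\omega,\gamma,\beta,c_0)$ and with networks*
$$M=0\qquad\text{and}\qquad M=a\mathbf 1_{\mathcal R}e_1^\top,$$
*under which the entire sequence of efficient intraday returns has the same law.*

*(ii) If the models need only satisfy (2) instead of (1), the returns can have the same law with $c/\sqrt m$ in place of $c/m$.*

The construction places two hidden volatility perturbations of size $m^{-1/2}$ in each day. Returns reveal each of them only in part. Closing volatility responds to the product of the two unrevealed parts. This changes the posterior mean of a power of integrated volatility by order $1/m$, which can cancel a spillover of that size. Spot volatility in these models is bounded and changes three times within the day.

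### 4.2 Minimax lower bounds

**Theorem 4.** *Let $m\ge4$ and $N\ge2$. All infima are over arbitrary estimators.*

*(i) Put $\rho_*=T^{-1/2}+m^{-1}$ without noise. Under Gaussian noise of fixed variance $\tau^2>0$, put $\rho_*=T^{-1/2}+m^{-1}+(Tm^2)^{-1/5}$. Then*
$$\inf_{\widetilde M}\sup_{\mathcal P}\mathbb P\big(|\widetilde M_{21}-M_{21}|\ge c\rho_*\big)\ge\tfrac14.$$

*(ii) For $N\ge4$, with or without noise,*
$$\inf_{\widetilde C}\sup_{\mathcal P^+}\mathbb P\Big(|\widetilde C-C_1^{\rm net}|\ge c\min\{T^{-1/2}+m^{-1},N^{-1}\}\Big)\ge\tfrac14.$$
*This holds already for networks that are the sum of a rank-one matrix and a matrix with at most one nonzero entry per row and column.*

The term $(Tm^2)^{-1/5}$ exceeds $T^{-1/2}$ exactly when $T>m^{4/3}$. Theorems 1 and 4 therefore give the following.

**Corollary 1.** *Let $m\ge4$ and $N\ge4$.*

*(i) Without noise and under (6), the minimax rate is $T^{-1/2}+m^{-1}$, both for an edge over $\mathcal P$ and for $C_j^{\rm net}$ over $\mathcal P^+$.*

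*(ii) Under (6), an edge has a uniformly root-$T$ consistent estimator if and only if $T=O(m^2)$ without noise, and if and only if $T=O(m^{4/3})$ under Gaussian noise.*

*(iii) Without noise, $NC_j^{\rm net}$ has a uniformly consistent estimator over $\mathcal P^+$ if and only if $N^2=o(T)$ and $N=o(m)$.*

**Remark 1.** These are statements about the class $\mathcal P$, and the least favorable models depend on the sampling grid. Better rates require restrictions on the intraday dynamics beyond (1).

## 5. Conclusion

Under unrestricted leverage, $m$ intraday returns determine a volatility spillover to order $1/m$ and, in the worst case, no more precisely. Root-$T$ estimation extends to $T\asymp m^2$ without noise and to $T\asymp m^{4/3}$ with noise. Below these thresholds, edges and net transmission admit uniformly valid inference in growing panels.

Some questions remain open. Under noise with $T\gg m^{4/3}$, we locate the minimax rate only between $(Tm^2)^{-1/5}+m^{-1}$ and $m^{-2/3}$. We do not claim that the noisy dimension condition in (6) is sharp or that the asymptotic variance is efficient. Finally, we exclude price jumps, which Song (2026) allows. The upper bounds use the proxies only through Lemma 1, so they apply to any jump-robust proxies with the properties stated there.

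## Appendix A. Proofs for Estimation Results

### A.1 Preliminaries

Write $\xi=O_L(a)$ if, for every $p$, each entry of $\xi$ has $L^p$ norm at most $C_pa$, where $C_p$ depends only on $p$ and $L$. Such bounds multiply by Hölder's inequality. They are preserved under multiplication by deterministic matrices with bounded $\|\cdot\|_{\rm rc}$, including $A,K,\Psi,\Phi$. A bound holds *on an event* if it holds after multiplication by the event's indicator. Assumption 1 and Jensen's inequality show that $e^{|z_t|}$, $e^{|y_t|}$, and $e^{|q_t|}$ are $O_L(1)$.

Append each day's noise to its record. This leaves the mixing coefficients unchanged. We use three standard inequalities.

- **(F1)** For martingale differences and $p\ge2$, $\|\sum\xi_t\|_{L^p}\le C_p(\sum\|\xi_t\|_{L^p}^2)^{1/2}$. This follows from Burkholder's and Minkowski's inequalities. It includes conditionally independent centered sums.
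- **(F2)** If $f_t=O_L(1)$ depends on a bounded number of records adjacent to day $t$, and $I$ is a block with $|I|\ge T/L$, then $\operatorname{av}_I(f_t-Ef_t)=O_L(T^{-1/2})$ (Doukhan, 1994, Section 1.4).
- **(F3)** If $f$ and $g$ depend on records separated by $k$ days, then $|\operatorname{Cov}(f,g)|\le8\alpha(k)^{1/2}\|f\|_{L^4}\|g\|_{L^4}$ (Doukhan, 1994, Section 1.2).

Let $(b_m,s_m)=(1/m,0)$ without noise and $(b_m,s_m)=(k_1/m,(m/k_1^3)^{1/2})$ under noise. Put $r=\sqrt{N/T}+\sqrt{b_m}$. The choice of $k_1$, the inequality $m^{-1/3}T^{-1/4}\le m^{-2/3}+T^{-1/2}$, and (6) give
$$\begin{gathered}\varsigma_m^3\le Cb_m,\quad b_m\le\varsigma_m^2\le Cr,\quad s_m\le C,\quad r^2\le C\rho,\\ Nr^2+N\rho\to0,\qquad(r+\varsigma_m)^4\le C/(m\wedge T).\end{gathered}\tag{7}$$
If $T=o(m^{2\vartheta})$, then also $s_m\to0$ and $\sqrt T\,r^2\to0$.

Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the noise up to day $t$. Let $\mathcal G$ be generated by $\mathcal F_\infty$ and all noise on subgrid $0$.

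**Lemma 1.** *We have $\widehat z^{\,0}_t-z_t=O_L(\varsigma_m)$. For $a=1,2$,*
$$R_t^a-IV_t=O_L(\sqrt{b_m}+s_m),\qquad E(R_t^a\mid\mathcal H_{t-1})=h_t+O_L(b_m).$$
*Moreover, $\widehat z^{\,a}_t=z_t+\zeta^a_t+\nu^a_t$, where $\zeta_t^a=O_L(\sqrt{b_m})$ is $\mathcal G$-measurable and $\nu_t^a=O_L(s_m)$. Both are functions of record $t$. Given $\mathcal G$, the variables $\nu^a_{i,t}$ are centered functions of disjoint sets of noise variables.*

*Proof.* Fix an asset, a day, and a window $k$, and let $\bar R=E(R\mid\mathcal F_\infty)$. The noise variances cancel in (4). Hence $\bar R$ is a quadratic form in the efficient subgrid returns, with a symmetric matrix $W$ that has bounded entries and bandwidth $2k$. The identity
$$\sum_{j=1}^{2k-1}\min(j,2k-j)^2-k=\tfrac23k(k^2-1)$$
shows that $W_{ll}=1$ except at $O(k)$ indices near the ends. Without noise, take $W=I$ and $k=1$.

Split return $l$ into its drift part $\delta_l$, with $|\delta_l|\le C/m$, and its martingale part $\xi_l$. By (F1), any sum of $W_{ll'}\xi_{l'}$ over a set of indices $l'$ is $O_L(\sqrt{k/m})$. Thus $\xi^\top W\xi$ equals $IV+O_L(k/m)$ plus at most $m$ martingale differences, each $O_L(\sqrt k/m)$. Also $|\delta^\top W\delta|\le Ck/m$ and $\delta^\top W\xi=O_L(\sqrt{k/m})$.

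In the $l$th term of $\delta^\top W\xi$, freeze the drift at the start of the band around $l$. The frozen term has conditional mean zero. By Assumption 1 and conditional Cauchy–Schwarz, freezing changes the conditional mean by $O_L(k/m^2)$. Therefore
$$\bar R-IV=O_L(\sqrt{k/m}),\qquad E(\bar R-IV\mid\mathcal F_{t-1})=O_L(k/m).$$

Under noise, $R-\bar R$ is a linear form plus a centered quadratic form in the noise. The linear form has $O(m)$ coefficients of order $O_L((km)^{-1/2})$. The quadratic form has $O(mk)$ coefficients of order $k^{-2}$. By (F1) and $k\le\sqrt m$, we get $R-\bar R=O_L(\sqrt{m/k^3})$. This proves the claims about $R^a$ and gives $R^0-IV=O_L(\varsigma_m)$.

Next,
$$(R^0\vee m^{-1})^{-1}\le2/IV+m\,(2|R^0-IV|/IV)^4=O_L(1).$$
So $x=z-\widehat z^{\,0}$ satisfies $x=O_L(\varsigma_m)$ and $e^{|x|}=O_L(1)$. The decomposition holds with
$$\nu^a=(R^a-\bar R^a)e^{-\widehat z^{\,0}},\qquad\zeta^a=e^x-1-x+(\bar R^a-IV)e^{-\widehat z^{\,0}}.\qquad\blacksquare$$

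**Lemma 2.** *Let $Z_t$ be any of $z_t-\mu_z$, $\widehat z^{\,0}_t-z_t$, $\zeta_t^a$, or $\nu_t^a$. Then $v^\top Z_t=O_L(\|v\|_\Gamma)$ for deterministic $v$. If $v$ depends only on records up to day $t-\sqrt T/4$ and $\|v\|_\Gamma=O_L(r)$, then $v^\top Z_t=O_L(r)$.*

*Proof.* Note that $\|v\|_2^2\le L\|v\|_\Gamma^2$. For deterministic $v$, use Assumption 3 for the first vector, Cauchy–Schwarz and (6) for the next two, and (F1) for the last.

For random $v$ and even $p$, expand $(v^\top Z_t)^p$ into $N^p$ monomials and apply (F3) to each. The expectation differs from its value under independence by at most $C_pN^pr^p\bar\varrho^{\sqrt T/8}\le C_pr^p$. Under independence it is at most $C_pE\|v\|_\Gamma^p$. ∎

### A.2 The instrumental-variable step

Call $g_t$ a *test sequence* if $g_t=1$, or if $g_t=v^\top(w_t-Ew_t)$ for a deterministic $v$ with $\|v\|_\Gamma\le1$. By Lemma 2, $g_t=O_L(1)$. It is measurable with respect to both $\mathcal H_{t-1}$ and $\mathcal G$.

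**Lemma 3.** *Let $I$ be one of the four blocks. Suppose that on $I\cup(I+1)$,*
$$\eta_t=q_t+\lambda+\xi_t+\pi_t,$$
*where $\lambda$ does not depend on $t$ and $\pi_t=O_L(b)$ with $b\le r$. Suppose also that $\operatorname{av}_I(\xi_{t+j}g_t)=O_L(T^{-1/2})$ for $j=0,1$ and every test sequence. Put $\Delta=\mathsf A_I(\eta)-A$ and $\Theta=\operatorname{cov}_I(\eta_{t+1}-A\eta_t,w_t)$. Then, on an event of probability tending to one,*
$$\|\Delta^\top e_i\|_\Gamma=O_L(\sqrt{N/T}+b),\qquad\Theta J^{-1}=O_L(T^{-1/2}+b),$$
$$\Delta=\Theta J^{-1}+O_L\big(\sqrt N\,r\,(T^{-1/2}+b)\big).$$

*Proof.* *Step 1: Instrument relevance.* By (2), $Kz_{t-1}=q_t-\gamma q_{t-1}$ up to a constant. Since $\Gamma\preceq\operatorname{Var}(z_t)$,
$$v^\top\operatorname{Cov}(q_t,z_{t-1})K^\top v\ge(1-|\gamma|)\|v\|_\Gamma^2,\qquad\|K^\top v\|_\Gamma^2\le\operatorname{Var}(v^\top Kz_{t-1})\le4\|v\|_\Gamma^2.$$
Hence the least singular value of $\Gamma^{-1/2}\operatorname{Cov}(q_t,z_{t-1})\Gamma^{-1/2}$ is at least $1/(2L)$. Replacing $z_{t-1}$ by $w_t$ changes this matrix by at most $C\sqrt N\varsigma_m\to0$ in spectral norm. Thus $\|\Gamma^{1/2}J^{-1}\Gamma^{1/2}\|_2\le C$, and $v_j=J^{-1}e_j$ satisfies $\|v_j\|_\Gamma\le C$.

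*Step 2: Sample moments.* Let $\widehat J=\operatorname{cov}_I(\eta_t,w_t)$. By (2),
$$\Theta=\operatorname{cov}_I(Ku_t+\xi_{t+1}-A\xi_t+\pi_{t+1}-A\pi_t,\,w_t).$$
Write either $F=\Theta$ or $F=\widehat J-J$ as $F_1+F_2$, where $F_2$ collects the terms in $\pi$. For deterministic $\|v\|_\Gamma\le1$, the hypotheses, (F1), and (F2) give
$$F_1v=O_L(T^{-1/2}),\qquad F_2v=O_L(b). \tag{8}$$
Summing over a $\Gamma$-orthonormal basis yields $\|e_i^\top F_1\Gamma^{-1/2}\|_2=O_L(\sqrt{N/T})$. Applying (F2) entrywise gives
$$\|\Gamma^{-1/2}\operatorname{cov}_I(w_t,w_t)\Gamma^{-1/2}\|_2\le C+O_L(N/\sqrt T).$$
Cauchy–Schwarz in the sample then yields $\|e_i^\top F_2\Gamma^{-1/2}\|_2=O_L(b)$.

*Step 3: Inversion.* By Step 2, $\|\Gamma^{-1/2}(\widehat J-J)\Gamma^{-1/2}\|_F=O_L(\sqrt N\,r)$, and $\sqrt N\,r\to0$. The required event is that this norm lies below a small constant. On it, $\|\Gamma^{1/2}\widehat J^{-1}\Gamma^{1/2}\|_2\le C$, so $\Delta=\Theta\widehat J^{-1}$ gives the row bound. Finally,
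$$\Delta_{ij}=e_i^\top\Theta v_j-e_i^\top\Delta(\widehat J-J)v_j.$$
The remaining claims follow from (8), the row bound, and Cauchy–Schwarz. ∎

### A.3 The corrected forecasts

Apply Lemma 3 on $I_1$ with $\xi_t=u_t+\nu_t^1$ and $\pi_t=\zeta_t^1$. Here $\xi_t$ is an $\mathcal H_t$-martingale difference, so (F1) verifies the hypothesis. The resulting event depends only on records up to day $\max I_1+1$. Replace $\widetilde A$ by $A$ outside it. This alters the estimator with probability $o(1)$ and gives
$$\|(\widetilde A-A)^\top e_i\|_\Gamma=O_L(r),\qquad\widetilde\mu-\mu_z=O_L(r). \tag{9}$$

**Lemma 4.** *Let $\epsilon=r+\varsigma_m+s_m$. On $I_4\cup(I_4+1)$,*
$$\widehat\eta_t=q_t+\lambda+\xi_t+O_L(r^2),$$
*where $\lambda=O_L(r)$ does not depend on $t$ and $\xi_t-\chi_t=O_L(\epsilon)$. For $j=0,1$ and every test sequence,*
$$\operatorname{av}_{I_4}\{(\xi_{t+j}-\chi_{t+j})g_t\}=O_L(\epsilon T^{-1/2}).$$

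*Proof.* *Step 1: Persistence.* By (9) and Lemma 2, $(\widetilde A-A)Z_t=O_L(r)$ for each vector in that lemma and each day used in the last three steps of the estimator. Also $(\widetilde A-A)(\widetilde\mu-\mu_z)=O_L(\sqrt Nr^2)=O_L(r)$. Equation (2) gives $z_t-\mu_z=A(z_{t-1}-\mu_z)+u_t-\gamma u_{t-1}$, so
$$v_t^a=u_t-\gamma u_{t-1}+\nu_t^a-A\nu_{t-1}^a+O_L(r).$$
Let $\bar\sigma^2=E\|u_t\|_2^2/N$. Since $\nu^1$ and $\nu^2$ are independent and centered given $\mathcal G$, (F2) yields
$$\widetilde c_0=(1+\gamma^2)\bar\sigma^2+O_L(r),\qquad\widetilde c_1=-\gamma\bar\sigma^2+O_L(r).$$
From $q_t-\mu_z=\sum_{k\ge0}A^kKu_{t-1-k}$ we obtain $N/L\le\operatorname{tr}\Gamma\le CN\bar\sigma^2$. The derivative of $g/(1+g^2)$ is bounded away from zero on $[-\bar\varrho,\bar\varrho]$. Hence $\widetilde\gamma-\gamma=O_L(r)$.

*Step 2: Filters.* We have $q_t=\mu_z+K\sum_{j\ge0}\gamma^j(z_{t-1-j}-\mu_z)$ and $\sum_j|\widetilde\gamma^j-\gamma^j|\le C|\widetilde\gamma-\gamma|$. The terms with $j\ge\sqrt T/2$ are exponentially small. Step 1 therefore gives, on the last two blocks and for $a=1,2$,
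$$\widetilde q^{\,a}_t=q_t+f_t^a+n_t^a,\qquad f_t^a=O_L(r),\qquad n_t^a=\sum_{0\le j<\sqrt T/2}\widetilde\gamma^j\widetilde K\nu^a_{t-1-j}.$$
In the same way, $x_t=q_t-\widetilde q^{\,0}_t=O_L(r+\varsigma_m)$ before truncation. The bound survives truncation, which is 1-Lipschitz and moves $q_t$ by at most $e^{2|q_t|}/(m\wedge T)$. After truncation, (7) gives
$$e^{|x_t|}\le e+(m\wedge T)e^{|q_t|}x_t^4=O_L(1).$$
Note that $d_t^a=x_t+f_t^a+n_t^a$.

*Step 3: Noise averages.* For $I=I_3$ or $I_4$, let $t_0$ be the last day of the preceding block, and put $\mathcal G^*=\mathcal G\vee\mathcal H_{t_0}$. The earlier estimates, $x_t$, and $f_t^a$ are $\mathcal G^*$-measurable. The variables $\nu^a_{i,s}$ entering $n^a_t$ are independent and centered given $\mathcal G^*$.

Since $\sum_j\|\widetilde K_{ij}\|_{L^p}^2\le C_p(1+Nr^2)$, (F1) gives $\widetilde K\nu^a_t=O_L(s_m)$ and hence $n_t^a=O_L(s_m)$. For any $\mathcal G^*$-measurable weights $g_t=O_L(1)$,
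$$\operatorname{av}_I(g_tn_t^a)=O_L(s_mT^{-1/2}),\qquad\operatorname{av}_I(g_tn_t^1n_t^2)=O_L(s_m^2T^{-1/2}). \tag{10}$$
Indeed, for each fixed lag or pair of lags, the summands are conditionally centered and independent across $t$. Apply (F1) and sum the geometric weights. The same bounds hold on $I+1$.

*Step 4: The Jensen gap.* Put $\kappa=e^{-c_0}$, so that $1\le\kappa\le C$ and $h_te^{-\widetilde q^{\,0}_t}=\kappa e^{x_t}$. By Lemma 1,
$$R_t^1=h_t+O_L(b_m)+\dot R_t,\qquad\dot R_t=R_t^1-E(R_t^1\mid\mathcal H_{t-1}).$$
In the average defining $\widetilde\kappa$, the term in $\dot R_t$ is $O_L(T^{-1/2})$ by (F1). The term in $h_t$ is the average of
$$\kappa e^{x_t}(1-x_t-f_t^1-n_t^1)=\kappa-\kappa e^{x_t}n_t^1+O_L(r).$$
By (10), $\widetilde\kappa-\kappa=O_L(r)$. Set $\lambda=\kappa/\widetilde\kappa-1=O_L(r)$.

*Step 5: Cancellation.* Drop the index $t$ and let $\bar p=(1+\lambda)e^x-1$. Then $p=\bar p+\dot Re^{-\widetilde q^{\,0}}/\widetilde\kappa+O_L(b_m)$. Substitution in (5) gives $\widehat\eta=\bar\eta+\xi'+\xi''+O_L(b_m)$, where
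$$\begin{aligned}\bar\eta&=\widetilde q^{\,0}+\bar p-\tfrac12\{\bar p(2x+f^1+f^2)-(x+f^1)(x+f^2)\},\\ \xi'&=\dot R\,e^{-\widetilde q^{\,0}}\widetilde\kappa^{-1}\{1-(d^1+d^2)/2\},\\ \xi''&=\tfrac12\{n^1(x+f^2-\bar p)+n^2(x+f^1-\bar p)+n^1n^2\}.\end{aligned}$$
Insert $\bar p=\lambda+x+\lambda x+x^2/2+O_L((r+\varsigma_m)^3)$. The terms $\lambda x$ and $x^2/2$ cancel, and (7) gives
$$\bar\eta=q+\lambda+\tfrac12\{f^1f^2-\lambda(f^1+f^2)\}+O_L((r+\varsigma_m)^3)=q+\lambda+O_L(r^2).$$

Take $\xi=\xi'+\xi''$. Both $\xi'_t$ and $\chi_t$ are $\mathcal H_t$-martingale differences, and $\xi_t'-\chi_t=O_L(\epsilon)$ by Lemma 1 and Steps 2–4. So (F1) controls the averages of $\xi'-\chi$, while (10) controls those of $\xi''=O_L(s_m)$. ∎

### A.4 Proof of Theorem 1

By Lemma 4 and (F1) applied to $\chi_t$, Lemma 3 holds on $I_4$ with $b=r^2$. On its event, $\Delta=\widehat A-A=O_L(\rho)$. Summing the row bounds gives
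$$\|\Delta\|_F^2=O_L(N^2/T+Nr^4)=O_L(N^2/T+Nm^{-2\vartheta}).$$

Restrict the event further so that $\|\Delta\|_F\le1/(2L^2)$. Since $\|\Psi\|_2\le L^2$, this ensures $\|\widehat\Psi\|_2\le2L^2$. Then
$$\widehat\Psi-\Psi=\Psi\Delta\Psi+\Psi\Delta\widehat\Psi\Delta\Psi=O_L(\rho+N\rho^2)=O_L(\rho).$$
The exact identity $\widehat\Phi-\Phi=\widehat\Psi\{P_{\rm off}(\Delta)+\Delta\Phi\}$ now yields
$$\widehat\Phi-\Phi=\Psi\{P_{\rm off}(\Delta)+\Delta\Phi\}+O_L(N\rho^2)=O_L(\rho). \tag{11}$$
Thus $\widehat{\mathrm{NR}}_j-\mathrm{NR}_j=O_L(N\rho)$ and $\widehat D-D=O_L(N^2\rho)$. The bound for $C_j^{\rm net}$ follows from $|\mathrm{NR}_j|\le C$, $D\ge N/L$, and $N\rho\to0$. ∎

### A.5 Proof of Theorem 2

It suffices to argue along an arbitrary sequence of models and indices. Work on the event of Section A.4. Now $\epsilon\to0$ and $\sqrt Tr^2\to0$, so Lemmas 3 and 4 and (11) give
$$\sqrt n\,\Delta=n^{-1/2}\sum_{t\in I_4}\psi_t+O_L(o(1)),\qquad\sqrt n(\widehat\Phi-\Phi)=Z+O_L(o(1)),$$
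where $Z=n^{-1/2}\sum_{t\in I_4}\varphi_t$.

Let $g_t=(w_t-Ew_t)^\top J^{-1}e_j$. Up to two boundary terms, $\sum_t\psi_{ij,t}$ is the sum of the stationary martingale differences
$$g_te_i^\top(Ku_t-A\chi_t)+g_{t-1}\chi_{i,t}=O_L(1).$$
Their variance is the long-run variance of $\psi_{ij,t}$. This equals $V_{ij}$, because $\psi_t$ is $\mathcal H_{t+1}$-measurable and centered given $\mathcal H_{t-1}$. By (F2), the average of their squares is $V_{ij}+o_p(1)$.

The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) therefore applies along any subsequence on which $V_{ij}$ converges, with a degenerate limit if $V_{ij}\to0$. It also applies to each entry of $Z$, since entries of $\varphi_t$ combine entries of $\psi_t$ with coefficients of bounded absolute sum.

For the variance estimates, (8) gives $\|(\widehat J^{-1}-J^{-1})e_j\|_\Gamma=O_L(\sqrt N\rho)$. We also have $\|\Gamma^{-1/2}(w_t-Ew_t)\|_2=O_L(\sqrt N)$ and $\Delta\widehat\eta_t=O_L(N\rho)$. Together with Lemma 4 and Section A.4, these show that the estimated versions of $\psi_t$ and $\varphi_t$ have errors $O_L(N\rho+\epsilon)$. By (F2), all variance estimates are uniformly consistent in $L^1$ on the event. This proves (i) and gives $\widehat S_j-S_j=o_p(N)$.

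For (ii), let $Q=\sum_{i\ne j}(|Z_{ij}|+|Z_{ji}|)$. Then $\sqrt n|\widehat{\mathrm{NR}}_j-\mathrm{NR}_j|\le Q+o_p(N)$. We bound $Q$ by the expected-shortfall argument of Rockafellar and Uryasev (2000). The entrywise limit laws and uniform integrability give, uniformly in $(k,l)$,
$$E\big(|Z_{kl}|-z_\alpha(V^\Phi_{kl})^{1/2}\big)_+=(V_{kl}^\Phi)^{1/2}\{2\phi(z_\alpha)-\alpha z_\alpha\}+o(1).$$
The positive part is subadditive, and $S_j\ge N/L$. For fixed $x>z_\alpha$, Markov's inequality thus yields
$$\mathbb P(Q>xS_j)\le\frac{2\phi(z_\alpha)-\alpha z_\alpha}{x-z_\alpha}+o(1).$$
The fraction is continuous in $x$ and equals $\alpha$ at $x=c_\alpha$. Letting $x\uparrow c_\alpha$ absorbs the $o_p(N)$ terms. ∎

## Appendix B. Proofs for Identification Results

Auxiliary notation is local to this appendix. All models have zero drift and $\gamma=0$.

### B.1 Construction of the two markets

*Step 1: A three-point law.* Let $H_0=(e^{-1}+1+e)/3$. Let $\nu[H,x]$ be the unique signed measure of mass one on $\{-1,0,1\}$ with
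$$\int e^u\,d\nu=H_0H,\qquad\int u\,d\nu=x.$$
It is affine in $(H,x)$ and uniform at $(1,0)$. Fix $\beta\in(0,1/25]$ so small that all its weights are at least $1/4$ when $|H-1|+|x|\le20\beta$. Every use below lies in this range.

Put $\ell=\lfloor m/4\rfloor$ and $\lambda=\ell/m\in[1/8,1/4]$. Fix an integer $1\le n\le\ell$, and take
$$\delta^2=c_1/n,\qquad0<a\le\min(c_2\delta^2,1/|\mathcal R|).$$
The constants $c_1$ and then $c_2$ are chosen sufficiently small.

*Step 2: Integrated volatilities.* Let $M^0$ be zero, or let it place one directed edge of weight $\beta/2$ within each of some disjoint pairs of assets outside $\mathcal R\cup\{1\}$. Define a Markov chain $\iota_t$ as follows. Its first coordinate is zero. The others are drawn independently from $\nu[e^{x_i},x_i]$, where $x=(\beta I_N+M^0)\iota_{t-1}$. In both models,
$$z_t=s_te_1+\phi_t\mathbf 1_{\mathcal R}+\iota_t,\qquad\phi_t=U_t+\log G_t,\qquad G_t=V_t+\delta(\epsilon_1+\epsilon_2). \tag{12}$$
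Here $s_t,U_t\in\{-1,0,1\}$ and $V_t\in\{2,4,6\}$ are specified below, and $\epsilon_1,\epsilon_2$ are independent uniform signs drawn afresh each day. These variables are independent of the chain $\iota$. Note that $|\phi_t|\le3$.

*Step 3: Prices.* Divide the day into three periods of length $\lambda$ and a final period. The variables $\iota_t,U_t,\epsilon_1,\epsilon_2$ are drawn at the end of period 1. The variables $s_t,V_t$ are drawn at the end of period 3.

For $i\in\mathcal R$, put $\kappa_i=e^{U_t+\iota_{i,t}}$. The spot variances in the four periods are
$$e^{-2},\qquad\kappa_i\Big(1+\frac{\delta\epsilon_1}\lambda\Big),\qquad\kappa_i\Big(1+\frac{\delta\epsilon_2}\lambda\Big),\qquad\frac{\kappa_i(V_t-2\lambda)-\lambda e^{-2}}{1-3\lambda}.$$
They integrate to $\kappa_iG_t$, and the last does not involve the signs. Every other asset has variance $e^{-2}$ in periods 1–3, followed by the constant that produces (12). All spot variances lie between positive absolute constants.

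Assets in $\mathcal R$ share one Brownian motion during periods 2 and 3. All other Brownian increments are independent. The filtration is generated by the Brownian motions and the draws.

*Step 4: What returns reveal.* Divide the $\ell$ returns of an asset $i\in\mathcal R$ in period $1+j$ by $\sqrt{\kappa_i}$. Let $\xi_{j,0},\dots,\xi_{j,\ell-1}$ be their coefficients in the orthonormal basis
$$\ell^{-1/2},\qquad\sqrt{2/\ell}\,\cos\{\pi k(l-\tfrac12)/\ell\},\quad1\le k<\ell.$$
Given $\epsilon_j$, the coefficients are independent $\mathcal N(0,(1+\delta\epsilon_j/\lambda)/m)$. Let $Z_j$ collect the first $n$ of them. Write $E^Z$ for expectation under the product posterior of the signs given $Z=(Z_1,Z_2)$. Define
$$\bar\epsilon_j=E^Z\epsilon_j,\qquad\widetilde\epsilon_j=\frac{\epsilon_j}{1+\bar\epsilon_j\epsilon_j},\qquad\text{so that}\quad E^Z\{\widetilde\epsilon_jf(\epsilon_j)\}=\frac{f(1)-f(-1)}2. \tag{13}$$

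We use the following consequence of Pinsker's inequality and the convexity of Kullback–Leibler divergence.

- **(F4)** Suppose an observation has law $Q_\pm$ given a sign $\pm1$. The mean squared change it causes in the posterior mean of the sign is at most $2\max\{\mathrm{KL}(Q_+,Q_-),\mathrm{KL}(Q_-,Q_+)\}$.

Hence $E\bar\epsilon_j^2\le Cn\delta^2=Cc_1$. For small $c_1$, the event $\{|\bar\epsilon_1|\vee|\bar\epsilon_2|\le1/2\}$ has probability at least $1-\beta$. Thin it with an independent coin to an event of probability exactly $1-\beta$, and call the day *active* on that event. On active days, $|\widetilde\epsilon_j|\le2$.

On inactive days set $s_t=0$. On active days draw
$$s_t\sim\nu\Big[\frac{e^{\beta s_{t-1}}-\beta/H_0}{1-\beta},\ \frac{\beta s_{t-1}}{1-\beta}\Big].$$
Then, in both models,
$$E(e^{s_t}\mid\mathcal F_{t-1})=H_0e^{\beta s_{t-1}},\qquad E(s_t\mid\mathcal F_{t-1})=\beta s_{t-1}. \tag{14}$$

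*Step 5: Leverage.* For $v\in\{2,4,6\}$, write $G_v=v+\delta(\epsilon_1+\epsilon_2)$. Consider
$$\theta_v=\delta^{-1}P_v\widetilde\epsilon_1+\delta^{-2}Q_v\widetilde\epsilon_1\widetilde\epsilon_2,\qquad\sum_vP_v=\sum_vQ_v=0,$$
and put $\Lambda_v=E^Z(\theta_v\log G_v)$. Note that $\sum_v\theta_v=0$ and $E^Z\theta_v=0$.

**Lemma 5.** *There is an absolute constant $C_1$ such that the following holds on every active day. For $|s|\le1$ and $|b|\le2C_1a$, there are unique $(P,Q)$ with*
$$e^{as}E^Z\{(1+\theta_v)G_v^\beta\}=E^ZG_v^\beta\quad(v=2,4,6),\qquad\frac13\sum_v\Lambda_v=\frac b{1-\beta}. \tag{15}$$
*They satisfy $|P_v|+|Q_v|\le Ca$, $|\theta_v|\le1/2$, and $|as+\beta\Lambda_v|\le2C_1a$.*

*Proof.* For $f(x)=x^\beta$ or $f(x)=\log x$, (13) and Taylor's theorem give
$$E^Z\{\theta_vf(G_v)\}=P_vf'(v)+Q_vf''(v)+O(\delta)(|P_v|+|Q_v|).$$
Divide the first three equations in (15) by $e^{as}E^ZG_v^\beta$. We obtain a linear system of four equations in four unknowns, with right side consisting of $e^{-as}-1$ three times and $b/(1-\beta)$. Up to a uniform $O(\delta)$ error in its matrix, the left side is
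$$\beta\{P_v/v-(1-\beta)Q_v/v^2\}\quad(v=2,4,6),\qquad\tfrac13\textstyle\sum_v\Lambda_v^0,$$
where $\Lambda_v^0=P_v/v-Q_v/v^2$.

Suppose the first three expressions vanish. Then $P_v=(1-\beta)Q_v/v$ and $\Lambda_v^0=-\beta Q_v/v^2$. The zero-sum constraints become $\sum v\Lambda_v^0=\sum v^2\Lambda_v^0=0$, which forces
$$(\Lambda^0_2,\Lambda_4^0,\Lambda_6^0)=(9,-9,3)\cdot\tfrac13\textstyle\sum_v\Lambda_v^0.$$
If the fourth expression also vanishes, then $P=Q=0$. The limiting system is therefore invertible, and so is the actual system for small $c_1$.

By linearity, its solution satisfies $|P_v|+|Q_v|\le C(a+|b|)$ and $|\Lambda_v|\le10|b|/(1-\beta)+Ca$. Since $10\beta/(1-\beta)<1/2$, we get $|as+\beta\Lambda_v|\le|b|/2+C_1a$ for an absolute $C_1$. Finally, $|\theta_v|\le Ca/\delta^2\le Cc_2\le1/2$. ∎

On active days, apply Lemma 5 with $(s,b)=(s_t,b_t)$. On inactive days, set $\theta_v=\Lambda_v=0$. In both models, update
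$$b_{t+1}=as_t+\beta\Lambda_{V_t}. \tag{16}$$
This keeps $|b_t|\le2C_1a\le\beta$.

*Step 6: The two models.* They differ in two draws.

- Under $\mathbb P_0$, $V_t$ is uniform and $U_{t+1}\sim\nu[e^{\beta\phi_t},\beta\phi_t]$.
- Under $\mathbb P_a$, $V_t=v$ with probability $(1+\theta_v)/3$, and $U_{t+1}\sim\nu[e^{\beta\phi_t+as_t},\ \beta\phi_t+as_t-b_{t+1}]$.

Let $S_t=(U_t,s_{t-1},b_t)$. Let $\Omega_t$ consist of $Z$, the activity indicator, $s_t$, and $V_t$. *Round $t$* consists of the signs, the shared Brownian increments of day $t$, $\Omega_t$, and $S_{t+1}$.

Given all earlier rounds, the law of round $t$ depends only on $S_t$. From any state, $S_{t+1}=(0,0,0)$ with probability at least $\beta/4$. By Doeblin's condition, each model has a unique stationary version, whose rounds are geometrically $\phi$-mixing with absolute constants. We use these versions.

**Lemma 6.** *Both models belong to $\mathcal P$ and have the same $(\omega,\gamma,\beta,c_0)$. Their networks are $M^0$ and $M^0+a\mathbf 1_{\mathcal R}e_1^\top$.*

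*Proof.* Given $\mathcal F_{t-1}$, the variables $\iota_t$, $U_t$, and $(s_t,G_t)$ are independent. In both models $V_t$ is marginally uniform, so $E(G_t\mid\mathcal F_{t-1})=4$. Let $g=E_0\log G_t$. The last equation in (15) gives $E_a(\log G_t\mid\mathcal F_{t-1})=g+b_t$. Hence
$$E_a(e^{\phi_t}\mid\mathcal F_{t-1})=4H_0e^{\beta\phi_{t-1}+as_{t-1}},\qquad E_a(\phi_t\mid\mathcal F_{t-1})=g+\beta\phi_{t-1}+as_{t-1}.$$
The same formulas hold under $\mathbb P_0$ without the terms in $a$. With (12) and (14), this proves (1) for the stated parameters.

Assumption 1 is immediate. The rounds and the one- or two-asset components of $\iota$ are independent Doeblin chains with common constants. For each, the maximal correlation coefficient is at most twice the square root of the $\phi$-mixing coefficient. The maximal correlation of an independent collection is the largest of the individual values, and it bounds the strong mixing coefficient (Bradley, 2005, Sections 1 and 5). A daily record depends on three adjacent rounds, two adjacent values of $\iota$, and independent Brownian increments. Assumption 2 thus holds uniformly in $N$.

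Since $M^2=0$ and $\|M\|_{\rm rc}\le1$, the identity $A^k=\beta^kI_N+k\beta^{k-1}M$ gives Assumption 3(i).

For Assumption 3(ii), the conditional variances of $s_t$ and $U_t$ are bounded below, $U_t$ is conditionally independent of $(s_t,G_t)$, and $\log G_t$ is bounded. So $\operatorname{Var}(s_t,\phi_t)\succeq cI_2$. Writing $\bar v=v^\top\mathbf 1_{\mathcal R}$, we have, up to a constant,
$$v^\top q_{t+1}=(\beta v_1+a\bar v)s_t+\beta\bar v\phi_t+v^\top(\beta I_N+M^0)\iota_t,$$
with $a$ omitted under $\mathbb P_0$. It follows that $\|v\|_\Gamma^2\ge c(\|v\|_2^2+\bar v^2)$. Hoeffding's lemma, applied to the independent bounded components in (12), gives
$$\log Ee^{v^\top(z_t-\mu_z)}\le C(\|v\|_2^2+\bar v^2)\le C\|v\|_\Gamma^2.\qquad\blacksquare$$

### B.2 Proof of Theorem 3

We first show, for every $n$, that $(\Omega_t,S_{t+1})$ has the same law given $S_t$ in both models. This holds for $Z$, the activity indicator, and $s_t$ by construction. Given these, $V_t$ is uniform in both models because $E^Z\theta_v=0$. The value $b_{t+1}$ is the same function of $(S_t,\Omega_t)$ in both.

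It remains to treat $U_{t+1}$. Given $(S_t,\Omega_t)$ with $V_t=v$, the signs have their product posterior under $\mathbb P_0$. Under $\mathbb P_a$ they have density $1+\theta_v$ relative to it. By (15) and (16),
$$E^Z\{(1+\theta_v)e^{\beta\phi_t+as_t}\}=E^Ze^{\beta\phi_t},$$
$$E^Z\{(1+\theta_v)(\beta\phi_t+as_t-b_{t+1})\}=E^Z(\beta\phi_t).$$
Both identities are trivial on inactive days. Because $\nu$ is affine, $U_{t+1}$ has the same conditional law in the two models. Consequently the stationary processes $(S_t,\Omega_t)$ have the same law.

Take $n=\ell$ and $M^0=0$. Then $Z$ contains all standardized returns of periods 2 and 3. In both models, the sampled returns are the same function of $(S_t,\Omega_t)$, the chain $\iota$, and independent Brownian increments. Since $c_2\delta^2\ge c/m$, Lemma 6 completes (i).

For (ii), take $Q=0$ and $P$ proportional to $(1,0,-1)$, scaled to solve only the last equation in (15). Then $\Lambda_v=P_v\{1/v+O(\delta)\}$, so $|\Lambda_v|\le5|b_t|/(1-\beta)$. The bound $|b_t|\le2a$ is preserved by (16), and $|\theta_v|\le Ca/\delta\le1/2$ for $a\le c\delta$.

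Under $\mathbb P_a$, draw $U_{t+1}$ from
$$\nu\big[E^Ze^{\beta\phi_t},\ \beta\phi_t+as_t-b_{t+1}\big],$$
where $U_t$ and $V_t$ are held fixed in the expectation. The proof of equality in law is unchanged. The proof of Lemma 6 still gives (2) and Assumptions 1–3. ∎

### B.3 Proof of Theorem 4

We use Le Cam's bound (Tsybakov, 2009, Theorem 2.2). If two laws of the data have $\mathrm{KL}\le1/2$, then under one of them any estimator errs by at least half the difference in targets with probability at least $1/4$. It suffices to treat each term of the rate separately. For (i), take $\mathcal R=\{2\}$ and $M^0=0$.

*Step 1: The term $m^{-1}$.* This follows from Theorem 3. Adding independent noise preserves equality in law.

*Step 2: The term $T^{-1/2}$.* In (12), replace $\phi_t$ by $U_t$. Draw $s_t$ and $U_t$ independently from $\nu[e^x,x]$, with $x=\beta s_{t-1}$ and $x=\beta U_{t-1}+as_{t-1}$, respectively. Give every asset variance $e^{-2}$ in periods 1–3, followed by the required constant. For $0\le a\le\min(\beta,1/|\mathcal R|)$, the argument of Lemma 6 places this model in $\mathcal P$, with network $M^0+a\mathbf 1_{\mathcal R}e_1^\top$.

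The transition and stationary probabilities of the nine-state chain $(s_t,U_t)$ are at least $1/16$. They differ from their values at $a=0$ by $O(a)$. The law of prices given this chain does not depend on $a$. Hence $\mathrm{KL}\le CTa^2\le1/2$ for $a\le cT^{-1/2}$.

*Step 3: Reduction under noise.* Let $n=\lceil(Tm^2)^{1/5}\rceil$. We may assume $T\ge m^{4/3}$ and $n<\ell$, since otherwise Step 1 or Step 2 suffices. Use the models of Section B.1 with this $n$ and $a=c_2\delta^2$.

Reveal $(S_t,\Omega_t)$, the chain $\iota$, and all efficient prices except those of asset 2 in the interiors of periods 2 and 3. The total return of each of these periods is determined by $\kappa_2$ and $\xi_{j,0}$, so revealing its endpoints adds no information about the signs.

In each of the two periods, subtract the linear interpolation of the efficient endpoints from the interior noisy prices. Expand the result in the orthonormal basis $\sqrt{2/\ell}\sin(\pi kl/\ell)$, $1\le k<\ell$. The identity
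$$\sum_{l'=1}^l\cos\{\pi k(l'-\tfrac12)/\ell\}=\frac{\sin(\pi kl/\ell)}{2\sin(\pi k/2\ell)}$$
shows that the coefficients are
$$W_{j,k}=\frac{\sqrt{\kappa_2}\,\xi_{j,k}}{2\sin(\pi k/2\ell)}+\varepsilon'_{j,k},$$
with independent $\mathcal N(0,\tau^2)$ errors. For $k<n$ the signal is already revealed. Thus the only additional information is $W_j=(W_{j,k})_{n\le k<\ell}$.

Given $\epsilon_j$ and $\kappa_2$, the vector $W_j$ is independent of $Z$. Its coordinate variances under the two signs have bounded ratios, which differ from one by at most $C\delta m/k^2$. Let $\Delta_j$ be the change in the posterior mean of $\epsilon_j$ caused by $W_j$. By (F4),
$$E\Delta_j^2\le C\sum_{k\ge n}\frac{\delta^2m^2}{k^4}\le\frac{C\delta^2m^2}{n^3}=:\upsilon. \tag{17}$$
This bound holds conditionally on $(S_t,\iota_t)$, and $\Delta_1,\Delta_2$ are then independent.

*Step 4: Information per day.* Given $(S_t,\iota_t)$, the variables $Z$, $W$, the activity indicator, and $s_t$ have the same law in both models. Let $p_a(v,u)$ and $p_0(v,u)$ be the conditional probabilities of $(V_t,U_{t+1})=(v,u)$ given all these variables. They agree on inactive days, and $p_0\ge1/12$.

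On an active day, let $\nu^a_u$ and $\nu^0_u$ be the two probabilities of $U_{t+1}=u$ given also the signs and $V_t=v$. Put
$$F=(1+\theta_v)\nu_u^a-\nu_u^0.$$
Section B.2 shows that $E^ZF=0$. Moreover, $\nu^a_u-\nu^0_u=O(\delta^2)$, the probability $\nu_u^0$ varies by $O(\delta)$ with the signs, and $\delta^{-1}P_v=O(\delta)$. Thus $F=F_*\widetilde\epsilon_1\widetilde\epsilon_2+O(\delta)$, where $F_*$ is bounded and does not depend on the signs. In particular, $E^Z(\widetilde\epsilon_jF)=O(\delta)$.

The posterior of the signs given $(Z,W)$ has density $(1+\Delta_1\widetilde\epsilon_1)(1+\Delta_2\widetilde\epsilon_2)$ relative to the posterior given $Z$. Therefore
$$3|p_a-p_0|=\big|E^Z\{(1+\Delta_1\widetilde\epsilon_1)(1+\Delta_2\widetilde\epsilon_2)F\}\big|\le C\big(\delta|\Delta_1|+\delta|\Delta_2|+|\Delta_1\Delta_2|\big).$$

The initial state $S_1$ and the chain $\iota$ have the same law in both models. Bound each conditional divergence by the chi-square divergence, and apply the chain rule over rounds. With (17), this gives
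$$\mathrm{KL}\le CT(\delta^2\upsilon+\upsilon^2)\le Cc_1^2T\Big(\frac{m^2}{n^5}+\frac{m^4}{n^8}\Big)\le Cc_1^2.$$
The last step uses $n^5\ge Tm^2$ and $n^3\ge m^2$. Choose $c_1$ small, depending on $\tau$, so that $\mathrm{KL}\le1/2$. The two values of $M_{21}$ differ by $a=c_1c_2/n\ge c(Tm^2)^{-1/5}$. This proves (i).

*Step 5: Net connectedness.* Take $\mathcal R=\{2,\dots,\lfloor N/2\rfloor\}$, and let $M^0$ use as many disjoint pairs of the remaining assets as possible. Then $|\mathcal R|\ge N/5$ and there are at least $N/6$ pairs. Since $M^2=0$, we have $\Phi=M/(1-\beta)$. Hence $cN\le D\le CN$, and both models lie in $\mathcal P^+$.

Net connectedness of asset 1 is zero under the network $M^0$. Under $M^0+a\mathbf 1_{\mathcal R}e_1^\top$ it equals
$$\frac{a|\mathcal R|}{(1-\beta)D}\ge ca.$$
Section B.2, whose argument does not depend on $M^0$, permits $a=c\min(m^{-1},N^{-1})$. Step 2 permits $a=c\min(T^{-1/2},N^{-1})$. The larger of the two choices proves (ii). ∎
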